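\documentclass[a4paper,12pt]{article}
\usepackage[top=0.75in,bottom=1in,left=0.75in,right=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Fb}{\overline{F}}
\newcommand{\tb}{\bar\theta}

\begin{document}
\title{\LARGE\bf Marshall's Second Law and the Long-Term Revenue of Search Engines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Chiu \cite{LiuChiu} predict the long-term revenue of a search engine by clearing the market
against the \emph{expected} demand of budget-constrained advertisers. What the engine actually earns
is the average revenue from clearing against \emph{realized} demand. We ask which of the two is
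larger, and what the answer implies for mergers. Let the number of advertisers be Poisson, and let
values have a density and be independent of budgets. If the budget distribution is a mixture of
exponentials with finite third moment, we prove that the prediction is an upper bound at every market
size and supply if and only if the values obey Marshall's second law, that is, have non-decreasing
elasticity. For exponential budgets, the same law is necessary and sufficient for no merger of
engines with separate advertiser bases to lower long-term revenue. To prove this we write the revenue
as a Gaussian integral over a domain in $\mathbb{C}^2$ and apply the complex Pr\'ekopa theorem. For
any budgets with finite third moment, and a Poisson or fixed population, we also find the
large-market limit of the prediction error averaged over a range of supplies. Neither the Poisson
assumption nor the restriction on budgets can be dropped from the upper bound.
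\end{abstract}

\section{Introduction}
A search engine sells the attention of its users to advertisers, each of whom names a value per unit
and a budget. The advertisers interested in a keyword change from day to day, and the price that
clears the market changes with them. An operator planning its business, or a regulator reviewing a
merger, cares about the average revenue over many such days.

Liu and Chiu \cite{LiuChiu} describe this market in two ways. In the \emph{ex post} view the engine
sees the advertisers and sets the clearing price. In the \emph{ex ante} view it equates supply with
expected demand, and they offer the resulting revenue as a prediction of the long-term revenue. They
also compare a monopoly with a duopoly. An example shows that the duopoly can earn more on a given
instance, whereas in their simulations the monopoly earns more on average.

This raises a simple question: \emph{is the ex ante prediction too high or too low?} Randomness pulls
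in both directions. The engine sells only the smaller of supply and demand, so fluctuations hurt it.
But it chooses its price after seeing the demand, so fluctuations also help it. The question bears
directly on mergers. The ex ante revenue doubles when advertisers and supply both double, so the
whole effect of merging two identical engines lies in the error of the prediction.

We find that the answer is governed by a classical condition. Write $\Fb(p)$ for the probability that
an advertiser's value exceeds $p$. \emph{Marshall's second law} says that the elasticity
$-p\Fb'(p)/\Fb(p)$ does not fall as the price rises. Values are assumed throughout to have a density
and to be independent of budgets. Our contributions are as follows.
\begin{itemize}
  \item For a Poisson population whose budget distribution is a mixture of exponentials, Marshall's
  law makes the ex ante revenue an upper bound on the long-term revenue at every market size and
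  supply. If budgets have a finite third moment, the law is also necessary
  (Theorem \ref{theo:bound}). Among gamma budget distributions, the bound holds for all such values
  exactly when the shape parameter is at most one (Proposition \ref{prop:moments}).
  \item For a Poisson population with exponential budgets, Marshall's law holds if and only if the
  logarithm of long-term revenue is jointly concave in the logarithms of market size and supply. It
  also holds if and only if no merger of engines with separate advertiser bases lowers long-term
  revenue. In that case the merged revenue can be shared so that no group of engines wants to leave
  (Theorem \ref{theo:merger}). The same condition settles the comparison with one case of the duopoly
  of \cite{LiuChiu}: equal supplies, and discount factors $0$ or $1$ with equal probability.
  \item For any budgets with finite third moment, and a Poisson or fixed population, we give the
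  large-market limit of the prediction error averaged over a range of supplies
  (Theorem \ref{theo:large}).
\end{itemize}

Section \ref{sec:related} reviews earlier work. Section \ref{sec:mono} compares the two revenues for
one engine, and Section \ref{sec:duo} treats competition. Section \ref{sec:obs} examines the role of
each assumption, and Section \ref{sec:concl} lists open questions.

\section{Related Work}\label{sec:related}
Two lines of research are close to ours. The first studies clearing prices for a given set of
advertisers. The ex post outcome of \cite{LiuChiu} is what is now called a first-price pacing
equilibrium. Conitzer et al.\ \cite{Conitzer} prove that its prices are unique and that its revenue
is monotone in bidders, budgets and goods; see also \cite{Finster}. A single price per good collects
at least half of the revenue of personalized prices \cite{Abrams,Caragiannis}, and Jin and Li
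\cite{JinLi} bound the loss when a few prices are allowed. These worst-case results limit what can be
gained by dividing a market. They do not say whether a random division gains or loses on average.

The second line compares a random market with its deterministic counterpart. Nummelin
\cite{Nummelin} proves that equilibrium prices of random economies converge to those of the expected
economy. Liao, Gao and Kroer \cite{Liao} develop limit theory for Fisher markets with sampled goods,
including convergence of revenue. They note that sampled Nash welfare is biased downward, as is any
sample minimum \cite{Mak}. Revenue is the \emph{derivative} of such a minimum with respect to the
logarithm of supply, so that argument does not give the sign of its bias. With equal budgets the ex
post revenue is a continuous version of the Hirsch index, whose asymptotic distribution is found in
\cite{Beirlant}. Deterministic upper bounds are standard for posted prices \cite{Gallego} and for
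truthful mechanisms \cite{Alaei,Feng}. They do not cover the clearing price, which can equal the
value of the very advertiser who pays it. Likewise, the usual argument for risk pooling \cite{Eppen}
does not apply, because ex post revenue is not a concave function of the budgets.

We know of no earlier characterization of the sign of the revenue bias, or of the average effect of a
merger, that holds at every market size. Marshall's law is known in operations research as the
increasing generalized failure rate property \cite{Lariviere}. Our two main tools come from
elsewhere: Kanter's representation of stable laws \cite{Kanter}, and Berndtsson's complex version of
Pr\'ekopa's theorem \cite{Berndtsson98,Berndtsson06}.

\section{The Monopoly Market Model}\label{sec:mono}
One engine has a supply $S>0$ of attention. Advertiser $i$ has a value $v_i>0$ and a budget $B_i>0$.
Values are i.i.d.\ with an absolutely continuous distribution function $F$, and we write $f=F'$ and
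$\Fb=1-F$. Budgets are i.i.d.\ copies of a random variable $B$ with finite mean, independent of the
values. We choose the unit of money so that $E(B)=1$. The money on offer at price $p$ is
\[
  W(p)=\sum_{i:\,v_i>p}B_i .
\]

\begin{assumption}
\emph{Poisson Population:} Unless we say otherwise, the number of advertisers is Poisson with mean
$m>0$, independent of their values and budgets.
\end{assumption}

This describes a large pool of advertisers, each of whom is present with small probability. In
\cite{LiuChiu} there are exactly $m$ advertisers, which we call a \emph{fixed population}. The ex
ante revenue is the same in both cases.

\subsection{Ex ante case}
Since $EW(p)=m\Fb(p)$, the ex ante price $p_A$ is the unique solution of $pS=m\Fb(p)$. The \emph{ex
ante revenue} is $R_A(m,S)=p_AS$. It is positive, and $R_A(nm,nS)=nR_A(m,S)$.

\begin{defn}
The distribution $F$ obeys \emph{Marshall's law} if $x\mapsto\log\Fb(e^x)$ is concave on
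$\mathbb{R}$, with $\log0=-\infty$. Equivalently, outside a null set the elasticity
$\varepsilon(p)=pf(p)/\Fb(p)$ is non-decreasing on $\{p>0:\Fb(p)>0\}$.
\end{defn}

Uniform, gamma, Weibull and lognormal values obey the law. So do Pareto values, whose elasticity is
constant on their support.

\subsection{Ex post case}
The ex post price of \cite{LiuChiu} is $p^*=\inf\{p>0:W(p)\le pS\}$. Advertisers with $v_i>p^*$ spend
their budgets, and an advertiser with $v_i=p^*$ buys what is left. As $W$ is non-increasing and
right-continuous, for every $p>0$ we have
\begin{equation}\label{eq:cross}
  p^*>p\iff W(p)>pS,\qquad\qquad p_A>p\iff EW(p)>pS .
\end{equation}
The \emph{long-term revenue} is $R_L(m,S)=E(p^*S)$.

Let $X_\tau$, $\tau\ge0$, be the compound Poisson process with unit rate and jumps distributed as
$B$. Then $EX_\tau=\tau$, and $W(p)$ is distributed as $X_{m\Fb(p)}$.

\begin{lem}\label{lem:basic}
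The long-term revenue is
\begin{equation}\label{eq:RL}
  R_L(m,S)=\int_0^\infty P\bigl(X_{m\Fb(t/S)}>t\bigr)\,dt .
\end{equation}
It lies in $(0,m]$ and is non-decreasing in $m$ and in $S$. Moreover $R_L(nm,nS)/n\to R_A(m,S)$ as
$n\to\infty$.
\end{lem}
\begin{proof}
By (\ref{eq:cross}), $p^*S>t$ if and only if $W(t/S)>t$. This gives (\ref{eq:RL}), from which the
bounds and the monotonicity follow. Next,
\[
  R_L(nm,nS)/n=\int_0^\infty P\bigl(X_{nm\Fb(t/S)}/n>t\bigr)\,dt .
\]
By the law of large numbers the integrand tends to $1$ for $t<R_A$ and to $0$ for $t>R_A$. The range
$t>2m$ contributes at most $E(X_{nm}/n-2m)^+$, which tends to $0$.
\end{proof}

\subsection{Comparison in Large Markets}
We first identify the condition that decides the sign of $R_A-R_L$. Let $\chi=0$ for a Poisson
population and $\chi=1$ for a fixed one. At a price $p>0$ where $F$ is differentiable and $\Fb(p)>0$,
put
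\[
  s(p)=\frac{\Fb(p)}{p},\qquad J(p)=\frac{E(B^2)-\chi\Fb(p)}{2\,(1+\varepsilon(p))} .
\]
Thus $ms(p)$ is the supply whose ex ante price is $p$.

\begin{theo}\label{theo:large}
Let the population be Poisson or fixed, and let $E(B^3)<\infty$. If $p_1<p_2$ are prices at which $F$
is differentiable and $\Fb$ is positive, then
\[
  \lim_{m\to\infty}\int_{ms(p_2)}^{ms(p_1)}\bigl[R_A(m,S)-R_L(m,S)\bigr]\frac{dS}{S}=J(p_1)-J(p_2).
\]
\end{theo}
\begin{proof}
By (\ref{eq:cross}) and Fubini's theorem, for $0<S'<S''$,
\[
  \int_{S'}^{S''}p^*\,dS=\int_0^\infty\bigl[\min(pS'',W(p))-\min(pS',W(p))\bigr]\frac{dp}{p}.
\]
The same identity holds for $p_A$ with $EW$ in place of $W$. The integral in the theorem therefore
equals $\Delta(ms(p_1))-\Delta(ms(p_2))$, where
\[
  \Delta(S)=\int_0^\infty\delta(p)\,\frac{dp}{p},\qquad
  \delta(p)=\min(pS,EW(p))-E\min(pS,W(p)).
\]
Fix $p_0\in\{p_1,p_2\}$, and let $s=s(p_0)$ and $S=ms$. We show that $\Delta(S)$ is finite and tends
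to $J(p_0)$.

Write $Y(p)=W(p)-EW(p)$ and $d(p)=pS-EW(p)$. Then $\delta=E(Y-d)^+$ when $d\ge0$, and
$\delta=E(d-Y)^+$ when $d<0$. We have $|d(p)|\ge ms|p-p_0|$. Rosenthal's inequality gives
$E|Y(p)|^3\le Cm^{3/2}$ for $m\ge1$; here and below $C$ is independent of $m$ and $p$.

For $p\le p_0/2$ we have $\delta\le pS\cdot P(|Y|\ge|d|)\le Cpm^{-1/2}$, so these prices contribute
$O(m^{-1/2})$ to $\Delta$. For $p>p_0/2$, substitute $p=p_0+z/\sqrt m$. Since
$\delta\le\min(E|Y|,\,E|Y|^3/d^2)$, the new integrand $\delta/(p\sqrt m)$ is at most
$C\min(1,z^{-2})$.

Now fix $z$. Then $d/\sqrt m\to cz$, where $c=s(1+\varepsilon(p_0))$. The variable $Y(p)/\sqrt m$
differs from $Y(p_0)/\sqrt m$ by a centered term of vanishing variance. It therefore converges in law
to $\sigma Z$, where $Z$ is standard normal and $\sigma^2=E(B^2)\Fb(p_0)-\chi\Fb(p_0)^2$. Its third
moments are bounded, so it is uniformly integrable. Dominated convergence gives
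\[
  \Delta(S)\to\frac1{p_0}\int_{-\infty}^\infty E(\sigma Z-c|z|)^+\,dz=\frac{\sigma^2}{2p_0c}=J(p_0).
  \qedhere
\]
\end{proof}

The constant $J$ has the usual form for the bias of a sample minimum, a variance divided by twice a
curvature. For a Poisson population it depends on the price only through the elasticity.

\subsection{Comparison at Every Market Size}
When the elasticity is constant and the population is Poisson, the limit in Theorem \ref{theo:large}
is zero. The two effects of randomness then cancel to leading order, and a bound for all market sizes
requires an exact computation. We can carry it out for the following budgets.

\begin{defn}
The budget distribution is a \emph{mixture of exponentials} if $B$ is distributed as $M\xi$, where
$\xi$ is exponential with mean one and $M$ is a positive random variable independent of $\xi$.
\end{defn}

This class contains the gamma and Weibull distributions with shape at most one, and the heavy-tailed
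Pareto distributions of the second kind.

\begin{theo}\label{theo:bound}
Let the population be Poisson.
\begin{enumerate}[(i)]
  \item If the budget distribution is a mixture of exponentials and $F$ obeys Marshall's law, then
  $R_L(m,S)\le R_A(m,S)$ for all $m,S>0$.
  \item For any budget distribution with $E(B^3)<\infty$, if $R_L(m,S)\le R_A(m,S)$ for all $m,S>0$,
  then $F$ obeys Marshall's law.
\end{enumerate}
\end{theo}

The main step concerns demand with constant elasticity $a$ and ex ante revenue $r$. Following
(\ref{eq:RL}), define
\[
  I_a(r)=\int_0^\infty P\bigl(X_{r(t/r)^{-a}}>t\bigr)\,dt,\qquad a\ge0,\ r>0 .
\]

\begin{lem}\label{lem:power}
Let $B=M\xi$, where $M\ge0$ takes finitely many values and $E(M)=1$. Then $I_a(r)\le r$ for all
$a\ge0$ and $r>0$.
\end{lem}
\begin{proof}
We have $I_0(r)=EX_r=r$, so let $a>0$. Put $\theta=1/(1+a)$ and $\tb=1-\theta$. The relation
$\tau=r(t/r)^{-a}$ then reads $r=\tau^\theta t^{\tb}$. Throughout the proof,
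\[
  1<\zeta<\min(1/\theta,1/\tb),
\]
and in particular $\zeta<2$. Let $M$ take the positive values $M_l$ with probabilities $w_l$, and set
\[
  H(z)=\sum_l\frac{w_lM_l}{z+M_l}.
\]
Then $Ee^{-uX_\tau}=e^{-\tau H(1/u)}$ for $u>0$, and $zH(z)\to1$ as $z\to\infty$.

\emph{Step 1: the Mellin transform.} Changing the variable $r$ to $\tau$ gives
\[
  \widehat I(\zeta):=\int_0^\infty r^{-\zeta-1}I_a(r)\,dr
  =\theta\int_0^\infty\!\!\int_0^\infty\tau^{-\theta\zeta-1}t^{-\tb\zeta}P(X_\tau>t)\,dt\,d\tau .
\]
We apply in turn the three identities
\begin{gather*}
  t^{-\tb\zeta}=\frac1{\Gamma(\tb\zeta)}\int_0^\infty u^{\tb\zeta-1}e^{-ut}\,du,\qquad
  \int_0^\infty e^{-ut}P(X_\tau>t)\,dt=\frac{1-e^{-\tau H(1/u)}}{u},\\
  \int_0^\infty\tau^{-\theta\zeta-1}(1-e^{-\tau h})\,d\tau
  =\frac{\Gamma(1-\theta\zeta)}{\theta\zeta}\,h^{\theta\zeta}.
\end{gather*}
All integrands are non-negative, so the order of integration is immaterial. With $x=1/u$ we obtain
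\begin{equation}\label{eq:mellin}
  \widehat I(\zeta)=\frac{\Gamma(1-\theta\zeta)}{\zeta\,\Gamma(\tb\zeta)}\,A_0(\zeta),\qquad
  A_0(\zeta)=\int_0^\infty x^{-\tb\zeta}H(x)^{\theta\zeta}\,dx<\infty .
\end{equation}
Since $xH(x)\to1$, we have $(\zeta-1)A_0(\zeta)\to1$ as $\zeta\downarrow1$. Hence
\begin{equation}\label{eq:mass}
  \lim_{\zeta\downarrow1}\,(\zeta-1)\widehat I(\zeta)=1 .
\end{equation}

\emph{Step 2: moving to the negative axis.} The function $H$ maps the upper half-plane into the lower
one. So $Q(z)=z^{-\tb\zeta}H(z)^{\theta\zeta}$ is holomorphic on the upper half-plane, with
$\arg z\in(0,\pi)$ and $\arg H\in(-\pi,0)$. It extends continuously to the real line except at $0$
and the points $-M_l$. There it has singularities of orders $\tb\zeta<1$ and $\theta\zeta<1$,
respectively. At infinity it is $O(|z|^{-\zeta})$. Cauchy's theorem gives
$\int_{\mathbb{R}}Q(x)\,dx=0$.

The argument of $Q(x)$ is $0$ for $x>0$. It is $-\pi\tb\zeta$ on the set
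$\mathcal N=\{x<0:H(x)>0\}$, and $-\pi\zeta$ on $\{x<0:H(x)<0\}$. Multiplying the integral by
$e^{i\pi\zeta}$ and taking imaginary parts eliminates the last set:
\begin{equation}\label{eq:sines}
  A_0(\zeta)\sin\pi\zeta+A_1(\zeta)\sin\pi\theta\zeta=0,\qquad
  A_1(\zeta)=\int_{\mathcal N}|x|^{-\tb\zeta}H(x)^{\theta\zeta}\,dx .
\end{equation}
Insert (\ref{eq:sines}) into (\ref{eq:mellin}) and use $\Gamma(y)\Gamma(1-y)=\pi/\sin\pi y$ at
$y=\theta\zeta$ and at $y=\zeta$. The result is
\begin{equation}\label{eq:product}
  (\zeta-1)\widehat I(\zeta)=\theta\tb\cdot\Gamma(2-\zeta)\cdot
  \frac{\Gamma(1+\zeta)}{\Gamma(1+\theta\zeta)\Gamma(1+\tb\zeta)}\cdot A_1(\zeta).
\end{equation}

\emph{Step 3: positivity.} Taking negative moments in Kanter's representation of the positive
$\theta$-stable law \cite{Kanter} gives the known identity
\[
  \frac{\Gamma(1+\zeta)}{\Gamma(1+\theta\zeta)\Gamma(1+\tb\zeta)}
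  =\int_0^1\left(\frac{\sin\pi u}{(\sin\pi\theta u)^{\theta}(\sin\pi\tb u)^{\tb}}\right)^{\zeta}du .
\]
Thus each of the three non-constant factors in (\ref{eq:product}) is the integral of $y^{-\zeta}$
against a positive measure on $(0,\infty)$ that does not depend on $\zeta$. By multiplicative
convolution, so is their product. We may therefore write
\[
  (\zeta-1)\widehat I(\zeta)=\int_0^\infty y^{1-\zeta}\,\nu(dy)
\]
for a positive measure $\nu$. By (\ref{eq:mass}) and Fatou's lemma, $\nu$ has total mass at most one.

The non-negative functions $I_a(r)$ and $r\,\nu((0,r])$ now have the same finite Mellin transform on
an open interval, so they agree almost everywhere. Hence $I_a(r)\le r$ for almost every $r$. Since
$I_a$ is non-decreasing, this holds for every $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:bound}]
(i) Suppose first that $M\ge0$ takes finitely many values, and let $r=R_A(m,S)=p_AS=m\Fb(p_A)$. The
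concave function $\log\Fb(e^x)$ is finite near $\log p_A$, so it has a supporting line there, of
slope $-a\le0$. This means that $\Fb(p)\le\Fb(p_A)(p/p_A)^{-a}$ for all $p$. Equivalently,
$m\Fb(t/S)\le r(t/r)^{-a}$ for all $t$. By (\ref{eq:RL}) and Lemma \ref{lem:power},
\[
  R_L(m,S)\le I_a(r)\le r .
\]
This conclusion does not depend on the unit of money, so it holds for any positive mean budget.

For general $M$, take finitely valued $M_n\ge0$ increasing to $M$. With budgets $M_n\xi$ the ex ante
revenue is at most $R_A$, and hence so is the long-term revenue. The latter increases to $R_L$ by
monotone convergence in (\ref{eq:RL}).

(ii) Theorem \ref{theo:large} with $\chi=0$ gives $J(p_1)\ge J(p_2)$, that is,
$\varepsilon(p_1)\le\varepsilon(p_2)$, whenever $p_1<p_2$ are points of differentiability with
$\Fb>0$. Where it is finite, $\log\Fb(e^x)$ is locally absolutely continuous with derivative
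$-\varepsilon(e^x)$. It is therefore concave.
\end{proof}

\section{The Competitive Market Model}\label{sec:duo}
We now let several engines share the supply, and ask whether a merger raises their long-term revenue.

\subsection{Two Forms of Competition}
In the first form the engines have \emph{separate advertiser bases}. Engine $j$ has supply $S_j$ and
its own independent Poisson population with mean $m_j$. All populations have the same distributions
of values and budgets. Alone, engine $j$ earns $R_L(m_j,S_j)$, and a merger of the engines earns
$R_L(\sum_jm_j,\sum_jS_j)$. If an inferior technology discounts the values at some engine, that
engine's stand-alone revenue can only fall, by (\ref{eq:cross}).

The second form is a case of the duopoly of \cite{LiuChiu}, in which advertisers choose their engine.
Advertiser $i$ has value $v_i$ at engine 1 and $\rho_iv_i$ at engine 2, and may split its budget. In
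equilibrium an advertiser buys only where its value per unit of money is largest and at least one.
It spends its whole budget if that ratio exceeds one. An engine with a positive price sells its whole
supply. The equilibrium prices are unique \cite{Conitzer}.

We take $S_1=S_2=S/2$, and let each $\rho_i$ be $0$ or $1$ with probability $1/2$, independently of
everything else. In the language of \cite{LiuChiu}, performance advertisers need engine 1, while
brand advertisers regard the engines as equal. Let $R_D(m,S)$ be the expected total revenue of the
two engines.

\begin{prop}\label{prop:duo}
In this duopoly, for any budget distribution, $R_D(m,S)=\frac12R_L(m,S)+R_L(m/2,S/2)$.
\end{prop}
\begin{proof}
Write $W=W_1+W_2$, where $W_1$ counts performance advertisers and $W_2$ counts brand advertisers. Let
$\hat p_j$ be the ex post price for $W_j$ and supply $S/2$. By (\ref{eq:cross}), the monopoly price
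$p^*$ lies between $\hat p_1$ and $\hat p_2$.

If $\hat p_1\ge\hat p_2$, brand advertisers are content with engine 2. Then $(\hat p_1,\hat p_2)$ is
an equilibrium, with revenue $(\hat p_1+\hat p_2)S/2$.

If $\hat p_1<\hat p_2$, performance advertisers receive at most $S/2$ in the monopoly allocation.
Indeed, if $p^*>\hat p_1$, they spend at most $W_1(\hat p_1)\le\hat p_1S/2$. If $p^*=\hat p_1$, brand
advertisers spend at least $W_2(p^*)>p^*S/2$. So the performance advertisers fit into engine 1, and
$(p^*,p^*)$ is an equilibrium, with revenue $p^*S$.

The two expressions for revenue agree when $\hat p_1=\hat p_2$. Exchanging the two groups preserves
their joint law and both expressions, and it exchanges the events $\hat p_1>\hat p_2$ and
$\hat p_1<\hat p_2$. Hence $R_D$ is the average of $2R_L(m/2,S/2)$ and $R_L(m,S)$.
\end{proof}

\subsection{Formulated as a Gaussian Integral}
For exponential budgets the long-term revenue has a geometric form. Associate with $F$ the domain
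\[
  \Omega=\bigl\{(x,y)\in\mathbb{C}^2:\ |y|^2<\Fb(|x|^2)\bigr\},
\]
and let $dV$ be Lebesgue measure on $\mathbb{C}^2$.

\begin{lem}\label{lem:gauss}
If budgets are exponential, then
\[
  R_L(m,S)=\frac{mS}{\pi^2}\int_\Omega\exp\Bigl(-\bigl|\sqrt m\,y-\sqrt S\,x\bigr|^2\Bigr)\,dV(x,y).
\]
\end{lem}
\begin{proof}
Let $N$ and $N'$ be independent Poisson processes of unit rate. A sum of $n$ exponential budgets
exceeds $t$ with probability $P(N'_t<n)$, so $P(X_\tau>t)=P(N_\tau>N'_t)$. This vanishes at $\tau=0$,
and its derivative in $\tau$ is
\[
  P(N_\tau=N'_t)=e^{-\tau-t}\sum_{n\ge0}\frac{(\tau t)^n}{n!^2}
  =\frac1{2\pi}\int_0^{2\pi}\exp\Bigl(-\bigl|\sqrt\tau-e^{i\omega}\sqrt t\bigr|^2\Bigr)\,d\omega .
\]
The last equality is the classical integral for the modified Bessel function of order zero. By
(\ref{eq:RL}), $R_L$ is the integral of this expression over $\{t>0,\ 0<\tau<m\Fb(t/S)\}$. Put
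$t=S|x|^2$ and $\tau=m|y|^2$, and use polar coordinates for $x$ and $y$.
\end{proof}

The domain $\Omega$ is a complete Reinhardt domain: it is open, and it is preserved when either
coordinate is multiplied by a complex number of modulus at most one. Such a domain is pseudoconvex
exactly when its image under $(x,y)\mapsto(\log|x|,\log|y|)$ is convex
\cite[Chapter II]{Hormander}. Therefore \emph{$\Omega$ is pseudoconvex if and only if $F$ obeys
Marshall's law.} This allows us to use the following result.

\begin{lem}[Berndtsson \cite{Berndtsson98,Berndtsson06}]\label{lem:berndtsson}
Let $D\subseteq\mathbb{C}^n$ be a pseudoconvex domain with $cD\subseteq D$ for all complex $c$ with
$|c|\le1$. Let $\phi$ be a continuous plurisubharmonic function on $\mathbb{C}^k\times D$ with
$\phi(\eta,e^{i\omega}z)=\phi(\eta,z)$ for all real $\omega$. If $\int_De^{-\phi(\eta,z)}dV(z)$ is
finite for every $\eta$, then $\eta\mapsto-\log\int_De^{-\phi(\eta,z)}dV(z)$ is plurisubharmonic.
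\end{lem}

This is Theorem 1.1 of \cite{Berndtsson06} at $z=0$. By the circular symmetry, the weighted Bergman
kernel at the origin is the reciprocal of the integral.

\subsection{Comparison of Competition and Monopoly}

\begin{theo}\label{theo:merger}
Let the population be Poisson and the budgets exponential. The following are equivalent.
\begin{enumerate}[(a)]
  \item $F$ obeys Marshall's law.
  \item $\log R_L(m,S)$ is a concave function of $(\log m,\log S)$.
  \item For all $m,S>0$ there is $\lambda\in[0,1]$ such that, whenever $0<m'\le m$ and $0<S'\le S$,
  \[
    R_L(m',S')\le\Bigl(\lambda\frac{m'}{m}+(1-\lambda)\frac{S'}{S}\Bigr)R_L(m,S).
  \]
  \item No merger of engines with separate advertiser bases lowers long-term revenue:
  $\sum_jR_L(m_j,S_j)\le R_L(\sum_jm_j,\sum_jS_j)$ for every finite family of engines.
  \item The monopoly earns at least as much as the duopoly of Proposition \ref{prop:duo}:
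  $R_D(m,S)\le R_L(m,S)$ for all $m,S>0$.
  \item $R_L(m,S)\le R_A(m,S)$ for all $m,S>0$.
\end{enumerate}
\end{theo}
\begin{proof}
(a)$\Rightarrow$(b). For $\eta\in\mathbb{C}^2$ and $(x,y)\in\Omega$, let
\[
  \phi(\eta,x,y)=\bigl|e^{\eta_1}y-e^{\eta_2}x\bigr|^2 .
\]
This is the squared modulus of a holomorphic function, so it is plurisubharmonic. It is unchanged
when $x$ and $y$ are rotated by the same angle. Since $\Omega$ is invariant under rotation of each
coordinate separately, Lemma \ref{lem:gauss} gives
\[
  \int_\Omega e^{-\phi}\,dV=\frac{\pi^2R_L(m,S)}{mS}<\infty,\qquad
  m=e^{2\operatorname{Re}\eta_1},\quad S=e^{2\operatorname{Re}\eta_2}.
\]
By (a), $\Omega$ is pseudoconvex. Lemma \ref{lem:berndtsson} shows that
$\log m+\log S-\log R_L(m,S)$ is plurisubharmonic in $\eta$. A plurisubharmonic function that depends
only on $\operatorname{Re}\eta$ is convex, and (b) follows.

(b)$\Rightarrow$(c). A supporting plane at $(\log m,\log S)$ provides real $\alpha,\beta$ with
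\[
  R_L(um,wS)\le u^\alpha w^\beta R_L(m,S)\qquad\text{for all }u,w>0 .
\]
Since $R_L$ is non-decreasing in each argument, $\alpha,\beta\ge0$. Letting $u=w\to\infty$ and using
Lemma \ref{lem:basic} gives $\alpha+\beta\ge1$. Put $\lambda=\alpha/(\alpha+\beta)$. For $u,w\le1$,
\[
  u^\alpha w^\beta\le u^\lambda w^{1-\lambda}\le\lambda u+(1-\lambda)w .
\]

(c)$\Rightarrow$(d). Apply (c) with $m=\sum_jm_j$ and $S=\sum_jS_j$ to each engine, and add.

(d)$\Rightarrow$(e). By Proposition \ref{prop:duo}, (e) says that $2R_L(m/2,S/2)\le R_L(m,S)$.

(e)$\Rightarrow$(f). Iterating that inequality gives $R_L(m,S)\le2^{-n}R_L(2^nm,2^nS)$. The right
side tends to $R_A(m,S)$ by Lemma \ref{lem:basic}.

(f)$\Rightarrow$(a). This is Theorem \ref{theo:bound}(ii).
\end{proof}

Statement (c) is a rule for sharing the revenue of the merged engine. Divide a fraction $\lambda$ in
proportion to the expected number of advertisers each engine brings, and the rest in proportion to
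its supply. Every group of engines then receives at least what it could earn by merging on its own.

\begin{rem}
For exponential budgets, Lemma \ref{lem:power} also has a geometric explanation. The computation in
Lemma \ref{lem:gauss} shows that $\pi I_a(r)$ is the expected area of
$\{z\in\mathbb{C}:|z+Z|^{\theta}|z|^{1-\theta}<\sqrt r\}$, where $Z$ is a standard complex Gaussian
and $\theta=1/(1+a)$. For rational $\theta$ this set is bounded by a polynomial lemniscate, and
P\'olya's inequality \cite{Polya} bounds its area by $\pi r$. The ex ante revenue corresponds to
$Z=0$, when the set is a disc.
\end{rem}

\section{Examples and Observations}\label{sec:obs}
We now vary the values, the budgets and the population in turn.

\medskip\noindent\textbf{(1). Effect of Values}

The ex ante formula can misjudge the direction of a merger's effect. Let $\Fb(p)=(p-1)^{-2}$ for
$p\ge2$, so that $\varepsilon(p)=2p/(p-1)$ decreases on the support. At the ex ante price $p$ we have
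$\partial R_A/\partial S=p\varepsilon/(1+\varepsilon)$. This is $0$ for $p<2$ and $2p^2/(3p-1)$ for
$p>2$, so it is non-decreasing in $p$ and non-increasing in $S$. Thus $R_A$ is concave in $S$ and
homogeneous, hence superadditive, and it predicts that no merger loses revenue. Yet with exponential
budgets, Theorem \ref{theo:merger} shows that some merger of two identical engines strictly lowers
long-term revenue.

\medskip\noindent\textbf{(2). Effect of Budgets}

In large Poisson markets the budget distribution affects only the size of the averaged effect. By the
homogeneity of $R_A$, the merger gain $R_L(m,S)-2R_L(m/2,S/2)$, integrated as in Theorem
\ref{theo:large}, also tends to $J(p_1)-J(p_2)$. The sign of this limit depends on the elasticities
alone. At finite sizes, however, the budgets matter.

\begin{prop}\label{prop:moments}
Let the population be Poisson and $E(B^5)<\infty$. If $R_L(m,S)\le R_A(m,S)$ for all $m,S>0$ and all
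Pareto value distributions, then $3E(B^2)^2\le2E(B)E(B^3)$.
\end{prop}
\begin{proof}
Take $\Fb(p)=\min(1,p^{-a})$, $m>r$ and $S=r(r/m)^{1/a}$. Then $R_A=r$ and
$m\Fb(t/S)=\min(m,r(t/r)^{-a})$. Letting $m\to\infty$ in (\ref{eq:RL}) gives $I_a(r)\le r=I_0(r)$ for
all $a,r>0$.

We differentiate at $a=0$. Let $K(t,\tau)=\partial_\tau P(X_\tau>t)=P(X_\tau\le t<X_\tau+B)$, with
$B$ independent of $X$. We have $K\le1$, and $K(t,\tau)\le P(X_{\tau'}+B>t)$ for $\tau\le\tau'$.
These bounds justify differentiation under the integral sign, which gives
\[
  \int_0^\infty\log(t/r)\,K(t,r)\,dt\ge0 .
\]
Put $h(\tau)=E[X_\tau\log(X_\tau/\tau)]$. Since
$\int_0^\infty\log(t/r)P(X_\tau>t)\,dt=h(\tau)+\tau\log(\tau/r)-\tau$, the left side above is
$h'(r)$. So $h$ is non-decreasing.

Now let $Y=X_\tau/\tau-1$, so that $h(\tau)=\tau E[(1+Y)\log(1+Y)-Y]$. Uniformly for $y\ge-1$,
\[
  (1+y)\log(1+y)-y=\frac{y^2}2-\frac{y^3}6+\frac{y^4}{12}+O(|y|^5).
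\]
The $k$th cumulant of $X_\tau$ is $\tau E(B^k)$, and $E|Y|^5=O(\tau^{-5/2})$ by Rosenthal's
inequality. Hence, as $\tau\to\infty$,
\[
  h(\tau)=\frac{E(B^2)}2+\frac{3E(B^2)^2-2E(B^3)}{12\,\tau}+O(\tau^{-3/2}).
\]
A non-decreasing function cannot exceed its limit, so the second coefficient is at most zero. As
$E(B)=1$, this is the claim.
\end{proof}

Exponential budgets meet this condition with equality. Gamma budgets of shape $c$ meet it exactly
when $c\le1$, and then they are mixtures of exponentials. So Theorem \ref{theo:bound}(i) covers every
gamma distribution for which its conclusion is true. Constant and uniform budgets violate the
condition.

\medskip\noindent\textbf{(3). Effect of the Population}

For a fixed population and Pareto values, $J(p)=(E(B^2)-\Fb(p))/(2+2a)$ is strictly increasing on the
support. By Theorem \ref{theo:large}, the ex ante revenue is then too \emph{low} on average in large
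markets, even with exponential budgets. The Poisson assumption is therefore needed in Theorem
\ref{theo:bound}(i).

Theorem \ref{theo:large} also applies to values that are uniform on $[\underline v,\overline v]$, as
in \cite{LiuChiu}. If $q=\Fb(p)\in(0,1)$ is the fraction of advertisers served, then
\[
  J(p)=\frac{\overline v-\underline v}{2\overline v}\;q\,\bigl(E(B^2)-\chi q\bigr).
\]
For a large fixed population, in the averaged sense of that theorem, the prediction is too high when
$q<E(B^2)/2$ and too low when $q>E(B^2)/2$. Uniform budgets with mean one have $E(B^2)\le4/3$, so
both cases occur.

\section{Conclusion and Future Work}\label{sec:concl}
For a Poisson population with budgets that are mixtures of exponentials and have a finite third
moment, the ex ante revenue bounds the long-term revenue in every market exactly when values obey
Marshall's second law. For exponential budgets the same law decides whether all mergers of engines
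with separate advertiser bases preserve or raise revenue.

Three questions remain open. We do not know which budget distributions satisfy Theorem
\ref{theo:bound}(i) beyond the cases above, or whether the merger inequality extends to all mixtures
of exponentials. For a fixed population, Theorem \ref{theo:large} gives a necessary condition for the
upper bound, namely that $J$ be non-increasing, but we have no matching result at finite sizes.
Finally, our comparison with a duopoly in which advertisers choose their engine relies on the
symmetry in Proposition \ref{prop:duo}. It does not cover unequal supplies or the continuous discount
factors simulated in \cite{LiuChiu}.

\end{document}
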